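# A short proof that Bayesian simultaneous three-way tests cannot always be logically coherent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reimann et al. (2022) proved that no error-wise constant loss makes Bayes three-way tests logically coherent in every model. This paper gives a short proof of that theorem from the definitions. The proof compares one distribution on three points with two of its conditionals, and reduces to the inequalities $3-2>0>3-2-2$. It uses two of the four coherence axioms, allows ties to be broken arbitrarily, and covers every proper loss. A self-contained treatment of the companion result on the GFBST loss is also given.

## 1. Introduction

A three-way decision rule may suspend judgement instead of answering yes or no (Yao, 2010). In statistics, such a rule uses data, $x\in\mathcal X$, to assess whether a parameter, $\theta\in\Theta$, lies in a hypothesis, $H\subseteq\Theta$. A test, $\varphi_H:\mathcal X\to\{0,\frac12,1\}$, accepts $H$ with the value $0$, rejects it with $1$, and is undecided with $\frac12$. A simultaneous test, $\varphi$, has one such function for each $H$ in a $\sigma$-field, $\sigma(\Theta)$. As in the original proof of the impossibility theorem, singletons belong to $\sigma(\Theta)$.

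Tests are compared through a loss, $L_H(d,\theta)$, and a joint probability, $\mathbb P$, for the parameter and the data.

**Definition 1.1 (Bayes simultaneous test).** $\varphi$ is Bayes against $L$ according to $\mathbb P$ if, for all $H$ and $x$, the decision $d=\varphi_H(x)$ minimizes $\mathbf E[L_H(d,\theta)\mid x]$.

The usual loss depends on $\theta$ only through the truth of $H$.

**Definition 1.2 (Error-wise constant loss).** An error-wise constant (EC) loss has the form in Table 1, with $0<2\lambda^H_{BP}<\lambda^H_{NP}$ and $0<2\lambda^H_{BN}<\lambda^H_{PN}$. The constants may vary with $H$.

| decision | $\theta\in H$ | $\theta\notin H$ |
|---|---|---|
| $0$ | $0$ | $\lambda^H_{PN}$ |
| $\frac12$ | $\lambda^H_{BP}$ | $\lambda^H_{BN}$ |
| $1$ | $\lambda^H_{NP}$ | $0$ |

*Table 1: The EC loss.*

Reimann et al. (2022) list a third inequality between these constants, which follows from the two above.

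Definition 1.1 treats each hypothesis separately, so the resulting decisions can contradict one another. The following axioms, which originate in Esteves et al. (2016), exclude such contradictions.

**Definition 1.3 (Logical coherence).** $\varphi$ is logically coherent if, at every $x$:

1. (Propriety) $\Theta$ is accepted.
2. (Monotonicity) Supersets of an accepted hypothesis are accepted, and supersets of an undecided hypothesis are not rejected.
3. (Intersection consonance) The intersection of two accepted hypotheses is accepted.
4. (Invertibility) The complement of an accepted hypothesis is rejected.

The conflict between such axioms and probability cutoffs goes back to the lottery paradox (Kyburg, 1961). Stern et al. (2017, Section 3.2) describe it for three-way tests, using common cutoffs and a fine partition of $\Theta$. Related impossibility theorems hold for two-way Bayes tests (da Silva et al., 2015) and for rules that turn probabilities into beliefs one proposition at a time (Dietrich and List, 2018). The closest work is Reimann et al. (2022). Its main impossibility result, Theorem 3.4, states that if $|\Theta|\ge3$, then every EC loss has an incoherent Bayes test for some $\mathbb P$, however the Bayes tests are selected.

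This paper simplifies the proof of that theorem. Section 2 expresses acceptance through the sign of one expectation. Section 3 uses this sign to obtain the theorem. Section 4 applies the same kind of comparison to the companion result, Theorem 4.2 of Reimann et al. (2022). Proofs are in Appendix A.

## 2. Characterization of acceptance

Only the following features of the EC loss are needed (Reimann et al., 2022, Definition A.1).

**Definition 2.1 (Proper loss).** A real-valued loss is proper if, for every $H$ and $\theta$:

1. $L_H(d,\theta)$ is strictly increasing in $d$ when $\theta\in H$, and strictly decreasing in $d$ when $\theta\notin H$.
2. $2L_H(\frac12,\theta)<L_H(0,\theta)+L_H(1,\theta)$.

By the inequalities in Definition 1.2, every EC loss is proper. Define the *gain* of accepting $H$, relative to staying undecided, by
$$g_H(\theta):=L_H(\tfrac12,\theta)-L_H(0,\theta).$$
For a proper loss, $g_H$ is positive on $H$ and negative outside $H$.

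**Lemma 2.2.** *Let $L$ be proper, with finite posterior expected losses at $x$. If $\mathbf E[g_H\mid x]>0$, then every Bayes test accepts $H$ at $x$. If $\mathbf E[g_H\mid x]<0$, then none does.*

For EC losses, Lemma 2.2 is the acceptance rule of Yao (2007). Lemma A.2 of Reimann et al. (2022) makes the corresponding observation about rejection. The two-line proof is included in Appendix A.

## 3. The conflict between Bayesian optimality and logical coherence under proper losses

**Theorem 3.1.** *Let $|\Theta|\ge3$ and let $L$ be an EC loss or, more generally, a proper loss. There exists $\mathbb P$ such that no Bayes simultaneous test against $L$ according to $\mathbb P$ is logically coherent.*

The EC case of Theorem 3.1 is Theorem 3.4 of Reimann et al. (2022). The next example illustrates the proof.

**Example 3.2.** Let $\Theta=\{1,2,3\}$, $A=\{1,3\}$, $B=\{2,3\}$ and $C=A\cap B$. When testing $C$, let a wrong decision cost $3$ and indecision cost $1$, so that the cutoff for accepting $C$ is $\frac23$. Let $A$ and $B$ have arbitrary EC losses.

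Under the posterior $(0,\frac14,\frac34)$, $C$ is accepted. Monotonicity then requires accepting $A$ when its probability is $\frac34$. The posterior $(\frac14,0,\frac34)$ requires the same for $B$. Under $(\frac15,\frac15,\frac35)$, both $A$ and $B$ have the larger probability $\frac45$, so both are accepted. However, their intersection has probability $\frac35<\frac23$ and is not accepted.

The original proof also works with two parameter values and a remainder, but it has more stages. It imports Yao's formula for the rejection cutoffs, $\alpha^H$, and derives union consonance from the axioms (Lemma A.4 there). It then uses two separate constructions to show that $\alpha^H$ is decreasing and superadditive in $H$ (Lemma A.6 there), which forces some cutoffs to vanish.

The proof given here needs no cutoffs, no union consonance and no case distinction. Its three probabilities are written down from the loss of a single hypothesis. The general idea of carrying a verdict from one distribution to another is familiar from judgment aggregation (see Dietrich and List, 2018).

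## 4. Logical coherence under the GFBST loss

To recover coherence, Reimann et al. (2022) introduce a loss that depends on the posterior, extending the two-way loss of Madruga et al. (2001).

**Definition 4.1 (GFBST loss).** Let $f(\theta\mid x)$ be a posterior density with respect to a measure, $\mu$. Define
$$s_x(H):=\sup_{\theta\in H}f(\theta\mid x),\qquad T_x^H:=\{\theta: f(\theta\mid x)>s_x(H)\},$$
with $s_x(\emptyset):=0$. For $0<v<b$ and $c>0$, Table 2 defines the GFBST loss.

| decision | $\theta\in T_x^H$ | $\theta\notin T_x^H\cup T_x^{H^c}$ | $\theta\in T_x^{H^c}$ |
|---|---|---|---|
| $0$ | $b+c$ | $b$ | $0$ |
| $\frac12$ | $v+c$ | $v$ | $v+c$ |
| $1$ | $0$ | $b$ | $b+c$ |

*Table 2: The GFBST loss.*

A Generalized Full Bayesian Significance Test (GFBST) uses a region $R(x)=\{\theta:f(\theta\mid x)\ge k(x)\}$. It accepts the hypotheses that contain $R(x)$, rejects those disjoint from it, and is undecided about the rest. The level that corresponds to Table 2 is
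$$k(x):=\min\{t\ge0:\ \mathbb P(f(\theta\mid x)>t\mid x)\le\tau\},\qquad \tau:=\frac{b-v}{b+c}.$$

**Theorem 4.2.** *For any $\mathbb P$, let $\varphi$ be a Bayes test against the GFBST loss that is undecided whenever indecision is optimal. Then*
$$\varphi_H(x)=1\iff s_x(H)<k(x),\qquad \varphi_H(x)=0\iff s_x(H^c)<k(x),\tag{1}$$
*and $\varphi$ is logically coherent. Moreover, $\varphi_H(x)$ is the decision of the GFBST at level $k(x)$, unless one of the suprema in (1) equals $k(x)$ and is not attained. In particular, $\varphi$ is a GFBST when $\Theta$ is finite.*

Theorem 4.2 has two qualifications that are absent from the original statement. The rule for ties is implicit in the original proof. The difficulty with unattained suprema is related to a remark on tangent sets in Stern et al. (2017, Section 4). The next example shows that neither qualification can be omitted.

**Example 4.3.** Let $b=3$ and $v=c=1$, so that $\tau=\frac12$.

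(a) Let $\Theta=\{1,2,3\}$, with counting measure and $f=(\frac12,\frac14,\frac14)$. Accepting $\{1\}$ is optimal, and so is staying undecided about $\{2,3\}$. A Bayes test that makes both choices violates invertibility.

(b) Let $\Theta=[0,2]$, with Lebesgue measure and $f(\theta\mid x)=\frac23\min(\theta,1)$. For $\theta_0<1$, the set $T_x^{\{\theta_0\}}$ has probability above $\frac23$, so every Bayes test rejects $\{\theta_0\}$. For $H=[0,1)$, both $T_x^H$ and $T_x^{H^c}$ are empty, so every Bayes test is undecided about $H$. No region misses each point of $H$ and yet meets $H$. Hence no Bayes test is a GFBST.

## 5. Final remarks

The impossibility theorem of Reimann et al. (2022) already follows from the acceptance decisions about two hypotheses and their intersection. Propriety and invertibility play no part.

The proof also shows that letting the penalties vary with $\theta$ does not restore coherence. When $|\Theta|\ge3$, a loss that gives coherent Bayes tests in every model must be improper or must depend on $\mathbb P$. The GFBST loss has this dependence through the sets $T_x^H$.

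## A. Proofs

*Proof of Lemma 2.2.* Compared with acceptance, indecision costs an extra $g_H(\theta)$, and rejection costs more than an extra $2g_H(\theta)$, by part 2 of Definition 2.1. Both claims follow by taking posterior expectations. $\square$

*Proof of Theorem 3.1.* Take distinct $\theta_1,\theta_2,\theta_3\in\Theta$, and let $A=\{\theta_1,\theta_3\}$, $B=\{\theta_2,\theta_3\}$ and $C=A\cap B$. Since $g_C$ is positive on $C$ and negative elsewhere, there are $w_1,w_2,w_3>0$ such that
$$w_1g_C(\theta_1)=w_2g_C(\theta_2)=-2,\qquad w_3g_C(\theta_3)=3.$$
Let $\pi$ be the distribution on $\{\theta_1,\theta_2,\theta_3\}$ proportional to these weights. Consider the priors $\pi(\cdot\mid A)$, $\pi(\cdot\mid B)$ and $\pi$, with constant data, so that each posterior equals its prior. Suppose that each of the three has a coherent Bayes test. Lemma 2.2 applies to all of them.

Under $\pi(\cdot\mid B)$, the expected gain of $C$ has the sign of $3-2$, so $C$ is accepted. By monotonicity, $A$ is accepted too, and therefore
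$$w_2g_A(\theta_2)+w_3g_A(\theta_3)\ge0.$$
Adding $w_1g_A(\theta_1)$, which is positive because $\theta_1\in A$, shows that $A$ has positive expected gain under $\pi$. Hence $A$ is accepted under $\pi$ and, by symmetry, so is $B$. By intersection consonance, $C$ is accepted under $\pi$. But its expected gain under $\pi$ has the sign of $3-2-2<0$, a contradiction. $\square$

*Proof of Theorem 4.2.* Fix $x$ and omit it from the notation. The function $G(t)=\mathbb P(f(\theta)>t)$ is nonincreasing and right-continuous, with $G(0)=1$ and limit $G(\infty)=0$. Since $0<\tau<1$, the minimum $k$ exists and is positive, and $G(t)>\tau$ if and only if $t<k$.

Reading Table 2 column by column gives
$$L_H(\tfrac12,\theta)-L_H(1,\theta)=(b+c)\big(\mathbb I(\theta\in T^H)-\tau\big).$$
The expectation of this difference is $(b+c)(G(s(H))-\tau)$. Thus rejection is strictly better than indecision exactly when $s(H)<k$. By the symmetry of Table 2, acceptance is strictly better than indecision exactly when $s(H^c)<k$. These conditions cannot both hold, because $G(s(\Theta))=0$ gives $\max\{s(H),s(H^c)\}=s(\Theta)\ge k$. If one holds, the corresponding decision is the unique optimum. If neither holds, indecision is optimal. This proves (1).

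Given (1), propriety follows from $s(\emptyset)=0<k$, and invertibility is immediate. Monotonicity holds because $s$ is nondecreasing under inclusion. Intersection consonance follows from $s((A\cap B)^c)=\max\{s(A^c),s(B^c)\}$.

Finally, let $R=\{f\ge k\}$. The conditions $s(H)<k$ and $H\cap R=\emptyset$ are equivalent unless $s(H)=k$ is not attained. Applying this to $H$ and $H^c$ identifies (1) with the GFBST, as claimed. $\square$
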